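\documentclass[10pt,letterpaper]{article}
\usepackage[letterpaper,total={18cm,24cm}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,stmaryrd,dsfont,array,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\sgn}[2]{\left\lceil#1\right\rfloor^{#2}}
\newcommand{\homm}[2]{\left\llbracket#1\right\rrbracket^{#2}}
\newcommand{\mf}{\mathbf}
\newcommand{\N}{\mathsf{N}}
\newcommand{\one}{\mathds{1}}

\title{Exact Leader Estimation: A Short Proof from One Energy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Aldana-L\'opez, G\'omez-Guti\'errez, Usai and Haimovich on exact distributed differentiation. The theorem concerns agents on a fixed, connected, undirected graph, at least one of which measures a signal whose $(m+1)$-th derivative has a known bound. It states that, with suitable gains, all agents recover the signal and its first $m$ derivatives in finite time. The proof rests on one energy inequality that is uniform in the first gain. Letting this gain grow removes the graph and lowers the order by one. Hence, any convergent gains of a scalar differentiator of order $m-1$ extend to the network, and induction shows that such gains exist. No stability result for differentiators is assumed, and no Lyapunov function is needed for this argument. For $m=1$, the same inequality also yields a closed-form gain condition that covers the original one. For $m>1$, as in the original theorem, the threshold for the first gain is not computed.
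\end{abstract}

\section{Introduction}
\label{sec:intro}

In distributed differentiation, a network of agents must reconstruct the derivatives of a leader's signal that only some of them measure. Aldana-L\'opez, G\'omez-Guti\'errez, Usai and Haimovich \cite{source} solved this problem by driving a copy of Levant's robust exact differentiator (RED) \cite{levant2003} at each agent with the local disagreement, so that neighbors exchange a single scalar. Their main theorem \cite[Theorem 1]{source} asserts that stabilizing gains exist for every order $m$, and gives two rules for choosing them. For $m=1$, the rule is an inequality involving a supremum. For $m>1$, one takes convergent gains of a RED of order $m-1$ and adds a sufficiently large first gain $k_0$.

Earlier proofs follow two routes, summarized in Table~\ref{tab:proofs}. The first estimates trajectories. For $m>1$, the proof in \cite{source}, which builds on \cite{edcho}, bounds in turn the state, the first error and the derivative of the first error. The last of these bounds requires differentiating the non-Lipschitz feedback. The bounds are then matched, on nested time intervals, with a contraction lemma for the RED imported from \cite{levant2003}.

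The second route constructs a strict Lyapunov function, as Cruz-Zavala and Moreno \cite{cruz} did for the RED. It is taken for $m=1$ in \cite{source}. Chen, Du and Li \cite{chen1} took it for first-order differentiation over directed graphs, and Chen, Du, Li and Yu \cite{chen2} for their differentiators of arbitrary order. More recently, Aldana-L\'opez \cite{chains} proved the existence of gains for a general class of systems that includes the observer of \cite{source}. His function is assembled from $m$ Fenchel--Young gaps and a terminal term, and the gains are selected recursively to make its derivative negative. This also characterizes gain thresholds by optimization problems.

The observation behind the present proof is that the derivative need not be made negative. It suffices to have a function whose growth is bounded independently of $k_0$, and for which the first equation of the observer is a gradient descent. A sum of powers with one cross term has both properties. Under the assumptions of \cite{source}, recalled in Section~\ref{sec:problem}, this gives the following:
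\begin{itemize}
\item Every convergent gain tuple of the RED of order $m-1$ extends to the network for all large $k_0$. The proof consists of one inequality, one passage to the limit and a scaling argument.
\item The same statement for a single agent proves by induction that convergent tuples exist. Thus Levant's convergence theorem is obtained along the way.
\item For $m=1$, it suffices that $k_1>1$ and $k_0^2\lambda>2(k_1+1)$, where $\lambda$ is the smallest eigenvalue of the grounded Laplacian. Every gain pair allowed by \cite[Theorem 1]{source} satisfies this condition.
\end{itemize}

Several ingredients are borrowed. Induction on the order, and the use of dilations to pass from contraction to finite-time stability, are due to Levant \cite{levant2003,levant2005}. The idea that a large $k_0$ leaves one RED per agent is in \cite{edcho,source}, and the limit is a singular perturbation in the manner of Tikhonov \cite{tikhonov}. The cross term comes from the Lyapunov function of \cite{cruz}, and the dissipation it produces on a network appears in \cite{chen1}; see also the first gap in \cite{chains}. For $m=1$, our function belongs to the family used in \cite{cruz,chen1}. What is added here is the use of this term as an a priori estimate, uniform in $k_0$. This replaces both the pointwise estimates of the first route and the recursive sign analysis of the second.

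\begin{table}[ht]
\centering
\begin{tabular}{m{2.2cm} m{8.3cm} m{5.8cm}}
\textbf{Proof} & \textbf{Main steps} & \textbf{Gains obtained}\\
\hline
\cite{source}, $m>1$ & four trajectory lemmas and Levant's contraction lemma & RED gains and large $k_0$\\
\cite{chains} & strict Lyapunov function with $m$ gaps, recursive tuning & thresholds given by optimization\\
This work & energy inequality with one cross term, one limit & any convergent RED gains, large $k_0$
\end{tabular}
\caption{Proofs of convergence at arbitrary order for the observer of \cite{source}.}
\label{tab:proofs}
\end{table}

Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:gains} checks that it covers both gain rules of \cite{source}, and Section~\ref{sec:concl} concludes. A routine limit lemma is proved in Appendix~\ref{sec:aux}.

\textbf{Notation:} For $\alpha>0$, put $\sgn{x}{\alpha}=|x|^\alpha\operatorname{sign}(x)$. The symbol $\sgn{x}{0}$ stands for $\operatorname{sign}(x)$ if $x\ne0$ and for $[-1,1]$ if $x=0$. These maps and $|\cdot|$ act on vectors componentwise, and $\odot$ is the componentwise product. Also, $\homm{\mf v}{\alpha}=\sum_i|v_i|^\alpha$, $\|\cdot\|$ is the Euclidean norm, and $\one$ is the all-ones vector.

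\section{Main result}
\label{sec:main}

\subsection{Problem Statement}
\label{sec:problem}

Fix $m\ge1$, and let the leader's signal satisfy $|u^{(m+1)}(t)|\le L$. There are $\N$ agents on a graph $\mathcal G$ with Laplacian $\mf L$. Put $b_i=1$ if agent $i$ measures $u$ and $b_i=0$ otherwise, and let $\mf B=\operatorname{diag}(b_1,\dots,b_\N)$ and $\mf H=\mf L+\mf B$.

\begin{assumption}
\label{as:graph}
$\mathcal G$ is a fixed, connected, undirected graph, and $b_i=1$ for some $i$.
\end{assumption}

Under this assumption, $\mf v^\top\mf H\mf v=\sum_{\text{edges }\{i,j\}}(v_i-v_j)^2+\sum_ib_iv_i^2$ vanishes only for $\mf v=\mf0$. Hence the smallest eigenvalue $\lambda$ of $\mf H$ is positive.

Let $\mf x_\mu\in\mathbb R^\N$ collect the agents' estimates of $u^{(\mu)}$. The observer of \cite{source} is
\begin{equation}
\label{eq:observer}
\begin{aligned}
\dot{\mf x}_\mu&=\mf x_{\mu+1}-k_\mu\tilde L^{\frac{\mu+1}{m+1}}\sgn{\mf H\mf x_0-\mf B\one u}{\frac{m-\mu}{m+1}},\qquad \mu=0,\dots,m-1,\\
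\dot{\mf x}_m&\in-k_m\tilde L\sgn{\mf H\mf x_0-\mf B\one u}{0}.
\end{aligned}
\end{equation}
We allow any positive $\tilde L\ge L$. The value used in \cite{source} is $\N L$ times the largest singular value of $\mf H^{-1}\mf B$. It is at least $L$ because $\mf H^{-1}\mf B\one=\one$. (Positivity is implicit in \cite{source}, since $\tilde L=0$ switches off all feedback.)

\subsection{Main Theorem}

As $\mf H\one=\mf B\one$, the errors $\mf e_\mu=\mf x_\mu-\one u^{(\mu)}$ satisfy
\begin{equation}
\label{eq:error}
\begin{aligned}
\dot{\mf e}_\mu&=\mf e_{\mu+1}-k_\mu\tilde L^{\frac{\mu+1}{m+1}}\sgn{\mf H\mf e_0}{\frac{m-\mu}{m+1}},\qquad \mu=0,\dots,m-1,\\
\dot{\mf e}_m&\in-k_m\tilde L\sgn{\mf H\mf e_0}{0}+[-\tilde L,\tilde L]^\N .
\end{aligned}
\end{equation}
A solution is a locally absolutely continuous function satisfying the inclusion almost everywhere. This includes the Filippov solutions considered in \cite{source}. The right-hand side is upper semicontinuous, has nonempty compact convex values and grows at most linearly, so solutions exist and extend to all $t\ge0$ \cite[\S7]{filippov}.

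\begin{definition}
The origin is \emph{globally finite-time stable} if it is Lyapunov stable and every solution vanishes from some finite time on. A tuple of positive numbers $\bm\ell=(\ell_1,\dots,\ell_m)$ is \emph{convergent} if every solution of the scalar RED error system of order $m-1$,
\begin{equation}
\label{eq:red}
\dot w_\mu=w_{\mu+1}-\ell_\mu\sgn{w_1}{\frac{m-\mu}{m}}\quad(\mu=1,\dots,m-1),\qquad
\dot w_m\in-\ell_m\sgn{w_1}{0}+[-1,1],
\end{equation}
vanishes from some finite time on.
\end{definition}

\begin{theorem}
\label{th:main}
Under Assumption~\ref{as:graph}, for every $m\ge1$ there are positive gains $k_0,\dots,k_m$ that make the origin of \eqref{eq:error} globally finite-time stable. Specifically:
\begin{itemize}
\item[(i)] If $m=1$, it suffices that
\begin{equation}
\label{eq:gains1}
k_1>1,\qquad k_0^2\lambda>2(k_1+1).
\end{equation}
\item[(ii)] For every $m\ge1$, convergent tuples $\bm\ell$ exist, with any prescribed $\ell_m>1$. For each convergent tuple there is $k_0^*=k_0^*(\bm\ell,\mf H)$ such that it suffices to take
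\begin{equation}
\label{eq:gainsm}
k_0\ge k_0^*,\qquad k_\mu=\ell_\mu k_0^{\frac{m-\mu}{m}}\quad(\mu=1,\dots,m).
\end{equation}
\end{itemize}
\end{theorem}

In particular, by (ii), all the gains can be taken above any prescribed bound.

\subsection{Proof of the main result}

\subsubsection{The energy inequality}

Given positive gains, put $a=k_0^{\frac{m+1}{m}}$ and $\ell_\mu=k_\mu k_0^{-\frac{m-\mu}{m}}$. Make the invertible linear change of variables
\[
\mf z_0=a\mf H\mf e_0/\tilde L,\qquad \mf z_\mu=\mf e_\mu/\tilde L\quad(\mu=1,\dots,m),
\]
and abbreviate $\mf y=\sgn{\mf z_0}{\frac m{m+1}}$. Then \eqref{eq:error} becomes
\begin{subequations}
\label{eq:z}
\begin{align}
\dot{\mf z}_0&=-a\mf H(\mf y-\mf z_1),\label{eq:fast}\\
\dot{\mf z}_\mu&=\mf z_{\mu+1}-\ell_\mu\sgn{\mf y}{\frac{m-\mu}{m}}\quad(\mu=1,\dots,m-1),\qquad
\dot{\mf z}_m\in-\ell_m\sgn{\mf y}{0}+[-1,1]^\N.\label{eq:slow}
\end{align}
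\end{subequations}
Neither $a$ nor $\mf H$ occurs in \eqref{eq:slow}. If $\mf y$ is replaced by $\mf z_1$, then \eqref{eq:slow} consists of $\N$ uncoupled copies of \eqref{eq:red}.

Let $r_\mu=m+1-\mu$ and $\Delta_R\mf z=(R^{r_0}\mf z_0,\dots,R^{r_m}\mf z_m)$ for $R>0$. System \eqref{eq:z} is homogeneous: if $\mf z(t)$ is a solution, then so is $\Delta_{1/R}\,\mf z(t_0+Rt)$ for any $t_0\ge0$. With $d=r_0+r_1=2m+1$, define
\begin{equation}
\label{eq:E}
E(\mf z)=\frac{m+1}{d}\sum_{\mu=0}^m\homm{\mf z_\mu}{d/r_\mu}-\mf z_0^\top\mf z_1 .
\end{equation}
All exponents exceed $1$, so $E$ is continuously differentiable. Young's inequality
\[
\mf z_0^\top\mf z_1\le\frac{m+1}{d}\homm{\mf z_0}{d/r_0}+\frac{m}{d}\homm{\mf z_1}{d/r_1}
\]
shows that $E>0$ when $\mf z_1\neq\mf0$. When $\mf z_1=\mf0$ the cross term is absent, so $E$ is positive definite. The function $\rho=E^{1/d}$ satisfies $\rho(\Delta_R\mf z)=R\rho(\mf z)$. It therefore lies between two positive multiples of $\max_\mu\|\mf z_\mu\|^{1/r_\mu}$, by comparison on the compact set where this maximum is $1$. Along a solution, we write $\rho(t)$ for $\rho(\mf z(t))$.

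\begin{lemma}
\label{le:energy}
There is $C>0$, depending on $m,\N,\bm\ell$ but not on $a$, such that every solution of \eqref{eq:z} satisfies, almost everywhere,
\begin{equation}
\label{eq:energy}
\dot E+a\lambda\|\mf y-\mf z_1\|^2\ \le\ \sum_{\mu=1}^m(\nabla_{\mf z_\mu}E)^\top\dot{\mf z}_\mu\ \le\ C\,d\,\rho^{d-1}.
\end{equation}
Consequently, $\rho(t)\le\rho(s)+C(t-s)$ whenever $t\ge s$.
\end{lemma}

\begin{proof}
We have $\nabla_{\mf z_0}E=\mf y-\mf z_1$. Hence \eqref{eq:fast} contributes $-a(\mf y-\mf z_1)^\top\mf H(\mf y-\mf z_1)$ to $\dot E$, which gives the first inequality. For $\mu\ge1$, \eqref{eq:E} and \eqref{eq:slow} bound $\|\nabla_{\mf z_\mu}E\|$ and $\|\dot{\mf z}_\mu\|$ by constant multiples of $\rho^{d-r_\mu}$ and $\rho^{r_\mu-1}$, respectively. The constants do not involve $a$, and the second inequality follows. Finally, $\dot\rho\le C$ almost everywhere on each interval where $\rho>0$, and $\rho$ is continuous.
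\end{proof}

\subsubsection{Proof of Theorem~\ref{th:main}(i): explicit gains for $m=1$}

This part serves only to obtain the explicit condition, and is not used in the proof of (ii). Here $a=k_0^2$, $\ell_1=k_1$ and $\nabla_{\mf z_1}E=2\sgn{\mf z_1}{2}-\sgn{\mf y}{2}$. By \eqref{eq:energy}, $\dot E$ is at most the sum over the agents of
\[
g=\left(2\sgn{v}{2}-\sgn{y}{2}\right)\dot v-a\lambda(y-v)^2,
\]
where $y,v$ are the agent's components of $\mf y,\mf z_1$. Let $\varepsilon=a\lambda-2(k_1+1)>0$.

If $yv\le0$, then $(y-v)^2\ge y^2+v^2$. Since $|\dot v|\le k_1+1$, we get $g\le-\varepsilon(y^2+v^2)$.

If $yv>0$, then $\dot v=-\kappa\operatorname{sign}(y)$ with $\kappa\in[k_1-1,k_1+1]$. The identity $y^2-2v^2=2(y-v)^2-(y-2v)^2$ gives
\[
g=\kappa(y^2-2v^2)-a\lambda(y-v)^2\le-\varepsilon(y-v)^2-(k_1-1)(y-2v)^2 .
\]

Both bounds are negative definite quadratic forms in $(y,v)$. Hence $\dot E\le-c(\|\mf y\|^2+\|\mf z_1\|^2)\le-3c'\rho^2$ for some $c,c'>0$. As $E=\rho^3$, this means $\dot\rho\le-c'$ while $\rho>0$, which proves (i).\qed

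\subsubsection{Proof of Theorem~\ref{th:main}(ii): arbitrary $m$}

\begin{lemma}
\label{le:half}
Let $\bm\ell$ be convergent. There is $T\ge1$ such that, for every $a\ge T$, every solution of \eqref{eq:z} with $\rho(0)\le1$ satisfies $\rho(t)\le1/2$ at some $t\in[1,T]$.
\end{lemma}

\begin{proof}
Otherwise, for each integer $n\ge1$ there are $a_n\ge n$ and a corresponding solution $\mf z^n$ with $\rho(\mf z^n(0))\le1$ and $\rho(\mf z^n(t))>1/2$ on $[1,n]$. Lemma~\ref{le:energy} gives $\rho(\mf z^n(t))\le1+Ct$. Integrating \eqref{eq:energy} and using $E\ge0$, we obtain, for every $\tau>0$,
\begin{equation}
\label{eq:L2}
\int_0^\tau\|\mf y^n-\mf z_1^n\|^2\,\mathrm dt\le\frac{(1+C\tau)^d}{a_n\lambda}\longrightarrow0 .
\end{equation}
On bounded intervals, the functions $\mf w^n=(\mf z_1^n,\dots,\mf z_m^n)$ are uniformly bounded and, by \eqref{eq:slow}, uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly on $[0,\infty)$ to some $\mf w=(\mf w_1,\dots,\mf w_m)$. By \eqref{eq:L2}, along a further subsequence $\mf y^n\to\mf w_1$ almost everywhere.

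Passing to the limit in \eqref{eq:slow} with Fatou's lemma (see Lemma~\ref{le:limit}), we find that each agent's part of $\mf w$ solves \eqref{eq:red}. Since $\bm\ell$ is convergent, $\mf w$ vanishes from some time on. Choose a later time $t\ge1$ at which $\mf y^n(t)\to\mf w_1(t)=\mf0$. Then $\mf z^n(t)\to\mf0$, contradicting $\rho(\mf z^n(t))>1/2$ for $n\ge t$.
\end{proof}

\emph{Stability.} Let $\bm\ell$ be convergent and $k_0\ge k_0^*:=T^{\frac m{m+1}}$, so that $a\ge T$. Put $M=1+CT$. By homogeneity and Lemmas~\ref{le:energy} and~\ref{le:half}, whenever $\rho(t_0)\le R$ with $R>0$, there is a time $t_1$ such that
\[
t_0+R\le t_1\le t_0+RT,\qquad \rho(t_1)\le R/2,\qquad \rho\le MR\ \text{ on }[t_0,t_1].
\]
First repeat this step with the same $R$. Each step lasts at least $R$, so
\begin{equation}
\label{eq:stable}
\rho(t_0)\le R\quad\Longrightarrow\quad\rho(t)\le MR\ \text{ for all }t\ge t_0 .
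\end{equation}
This proves Lyapunov stability. Next repeat the step with $R,R/2,R/4,\dots$, which gives times $t_j\le t_0+2RT$ with $\rho(t_j)\le2^{-j}R$. For $t\ge t_0+2RT$, \eqref{eq:stable} yields $\rho(t)\le2^{-j}MR$ for every $j$, and so $\mf z(t)=\mf0$.

\emph{Existence of convergent tuples.} For $m=1$, any $\ell_1>1$ is convergent, because $|w_1|$ decreases at rate at least $\ell_1-1$ while it is nonzero. Given a convergent tuple of length $m$, apply what was just proved to a single agent, with $\N=1$, $\mf H=1$ and $\tilde L=1$. Then \eqref{eq:error} is exactly \eqref{eq:red} with $m+1$ in place of $m$ and $w_{\mu+1}=\mf e_\mu$. Hence the tuple $(k_0,\dots,k_m)$ given by \eqref{eq:gainsm} is convergent. It has length $m+1$, and its last entry is still $\ell_m$. Induction completes the proof.\qed

\section{Analysis of the gain conditions}
\label{sec:gains}

The two rules in \cite[Theorem 1]{source} are written in other terms. We check that Theorem~\ref{th:main} covers all the gains they allow.

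\subsection{Second order system}

For $m=1$, the rule is $k_1>1$ and $k_0>\sup\gamma_0/\eta_0$. The supremum is over unit vectors $(\mf p,\mf q)\in\mathbb R^{2\N}$, with
\begin{align*}
\eta_0&=\left(\mf H\mf p-\sgn{\mf q}{2}\right)^\top\left(\sgn{\mf H\mf p}{\frac12}-\mf q\right),\\
\gamma_0&=\sup_{\bm\xi\in[-1,1]^\N}-\frac1{k_0}\left(2\mf p\odot|\mf q|+h\sgn{\mf q}{3}\right)^\top\left(k_1\sgn{\mf H\mf p}{0}+\bm\xi\right).
\end{align*}
Among the requirements on the parameter $h$ in \cite{source} is $h>2/\lambda$.

\begin{proposition}
Every pair of positive gains satisfying this rule satisfies \eqref{eq:gains1}.
\end{proposition}

\begin{proof}
Take $\bm\xi=-\one$, and let $(\mf p,\mf q)$ be the unit vector in the direction $(-s\mf H^{-1}\one,\one)$ with $s>0$. Then $\sgn{\mf H\mf p}{0}=-\one$. As $s\downarrow0$, we have $\eta_0\to\N^{-1/2}$ and $\liminf\gamma_0\ge\N^{-1/2}h(k_1+1)/k_0$. The rule therefore forces $k_0^2>h(k_1+1)>2(k_1+1)/\lambda$.
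\end{proof}

\begin{remark}
The formula for $\gamma_0$ is the one in the arXiv version of \cite{source}. Differentiating the Lyapunov function used there gives $-2\mf p\odot|\mf q|$ in place of $2\mf p\odot|\mf q|$. This term vanishes in the limit above, so the proposition holds with either sign.
\end{remark}

\subsection{High order system}

For $m>1$, the rule is $k_\mu=\tilde k_\mu k_{\mu-1}^{\frac{m-\mu}{m-\mu+1}}$ with $k_0$ sufficiently large. Here $\tilde k_1,\dots,\tilde k_m$ are gains for which the recursive RED error system
\begin{equation}
\label{eq:recursive}
\dot w_\mu\in w_{\mu+1}-\tilde k_\mu\sgn{w_\mu-\dot w_{\mu-1}}{\frac{m-\mu}{m-\mu+1}},\qquad\mu=1,\dots,m,
\end{equation}
converges in finite time, with the conventions $\dot w_0=0$ and $w_{m+1}=[-1,1]$.

\begin{proposition}
These gains have the form \eqref{eq:gainsm}, for a convergent tuple $\bm\ell$ that does not depend on $k_0$.
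\end{proposition}

\begin{proof}
Put $\ell_0=1$ and $\ell_\mu=\tilde k_\mu\ell_{\mu-1}^{\frac{m-\mu}{m-\mu+1}}$. Induction on $\mu$ gives $k_\mu=\ell_\mu k_0^{\frac{m-\mu}{m}}$. It also gives $w_\mu-\dot w_{\mu-1}=\ell_{\mu-1}\sgn{w_1}{\frac{m-\mu+1}{m}}$ along solutions of either \eqref{eq:recursive} or \eqref{eq:red}. Hence the two systems coincide, and $\bm\ell$ is convergent.
\end{proof}

\section{Conclusions}
\label{sec:concl}

The main theorem of \cite{source}, including both of its gain rules, follows from the energy inequality \eqref{eq:energy}. The graph enters the stability argument only through the bound $\mf v^\top\mf H\mf v\ge\lambda\|\mf v\|^2$. As a result, one step both raises the order of a scalar differentiator and distributes it over a network. The argument for $m>1$ uses compactness and gives no numerical value for $k_0^*$. For numerical tuning at higher order, see the Lyapunov construction in \cite{chains}.

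\appendix
\section{Auxiliary results}
\label{sec:aux}

The following is a special case of the standard closure property of differential inclusions.

\begin{lemma}
\label{le:limit}
Write \eqref{eq:slow} as $\dot{\mf w}\in F(\mf y,\mf w)$, where $\mf w=(\mf z_1,\dots,\mf z_m)$. Let the pairs $(\mf y^n,\mf w^n)$ satisfy this inclusion and be uniformly bounded on bounded intervals. If $\mf w^n\to\mf w$ locally uniformly and $\mf y^n\to\mf y$ almost everywhere, then $\mf w$ is locally Lipschitz and $\dot{\mf w}\in F(\mf y,\mf w)$ almost everywhere.
\end{lemma}

\begin{proof}
The set $F$ is a product of intervals $[f_j^-,f_j^+]$, possibly reduced to points. The endpoints are locally bounded functions of $(\mf y,\mf w)$, with $f_j^-$ lower and $f_j^+$ upper semicontinuous. For each scalar coordinate $j$ and all $s<t$,
\[
\int_s^tf_j^-(\mf y^n,\mf w^n)\,\mathrm d\tau\ \le\ [\mf w^n(t)-\mf w^n(s)]_j\ \le\ \int_s^tf_j^+(\mf y^n,\mf w^n)\,\mathrm d\tau .
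\]
The integrands are uniformly bounded, so Fatou's lemma and semicontinuity give the same inequalities for $(\mf y,\mf w)$. In particular, $\mf w$ is locally Lipschitz. Divide by $t-s$ and apply Lebesgue's differentiation theorem.
\end{proof}

\end{document}
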